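# Improving Graph Partitions with Any Number of Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen and Lang showed that a two-way cut that is $\epsilon$-correlated with a set $C$ can be turned into a cut whose quotient score is within a factor $1/\epsilon$ of that of $C$. We extend their theorem to partitions with $k$ parts, with no loss that grows with $k$. Suppose a proposed $k$-way partition is $\epsilon$-correlated with sets of quotient score at most $q$, in a sense that reduces to theirs when $k=2$. Our deterministic polynomial-time algorithm then returns exactly $k$ disjoint sets of quotient score $O(q/\epsilon)$. The constant is absolute, and it is $1$ when $k=2$. If each proposed part is $\epsilon$-correlated with its own target cluster, the algorithm also returns a $k$-way partition whose normalized cut is within $O(1/\epsilon)$ of the target's. No assumption is made on the graph or on the sizes of the parts. Unless minimum quotient cut has a constant-factor approximation, the factor $1/\epsilon$ cannot be lowered, and it is not enough to impose the two-way condition on each part separately.

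## 1 Introduction

The quotient score of a vertex set is the weight of the edges leaving it, divided by the vertex weight of the lighter side of the cut. Clustering applications usually call for $k$ disjoint sets of small score. Two standard objectives are the largest of the $k$ scores and the normalized cut, which adds up one boundary-to-weight ratio for each part of a partition.

These problems are difficult already for $k=2$. The algorithm of Arora, Rao and Vazirani [2] has ratio $O(\sqrt{\log n})$. A constant ratio is ruled out by the Small-Set Expansion Hypothesis [17], and is NP-hard according to a recent preprint [14].

Andersen and Lang [1] proved that a weak hint removes this difficulty for two-way cuts. Write $\pi$ for vertex weight and $Q$ for quotient score. Given a set $A$ with $\pi(A)\le\pi(\bar A)$, their algorithm `Improve` returns a set $S$ with $Q(S)\le Q(C)/\epsilon$ for every $C$ and $\epsilon>0$ such that

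$$\frac{\pi(A\cap C)}{\pi(C)}\ \ge\ \frac{\pi(A)}{\pi(V)}+\epsilon\,\frac{\pi(\bar A)}{\pi(V)}. \tag{1}$$

Subsets of $A$ are the case $\epsilon=1$. This theorem does not by itself improve a $k$-way partition $A_1,\dots,A_k$. If we run `Improve` on each part, the resulting cuts may overlap heavily or coincide.

We give an algorithm, `MultiImprove`, that achieves the ratio $O(1/\epsilon)$ for every $k$. To describe two special cases, let $C_1,\dots,C_k$ be target clusters, and let $M$ be the *confusion matrix* $M_{ij}=\pi(A_i\cap C_j)/\pi(C_j)$.

- Suppose $\|Mc\|_1\ge\epsilon\|c\|_1$ for all $c\in\mathbb R^k$. Then the algorithm finds $k$ disjoint sets whose largest score is within $O(1/\epsilon)$ of the largest score of a target cluster.
- Suppose an $\epsilon$ fraction of each $C_i$ is placed in $A_i$, and the rest is spread over all the parts in proportion to their weights. Then the same conclusion holds. The algorithm also finds a partition whose normalized cut is within $O(1/\epsilon)$ of the target's.

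In the second case the proposal may misplace almost 99% of every cluster and still yield a constant-factor approximation, however large $k$ is.

The algorithm solves one linear program per part. This produces $k$ functions on the vertices that vary little across edges and are robustly independent in $\ell_1$. The main work is to round any $k$ such functions to exactly $k$ disjoint sets at a constant loss.

Our gain over [1] is in the number of parts. The dependence on $\epsilon$ is unchanged, and Section 3 shows that it is optimal under either hardness statement above. We have not optimized the constants or run experiments.

### 1.1 Related Work

The best subset of a proposed set can be found with the parametric flow algorithm of Gallo, Grigoriadis and Tarjan [6], which Lang and Rao [8] developed into a partitioning tool. After [1], Orecchia and Zhu [15] obtained similar guarantees with local running times. Fountoulakis et al. [5] survey these methods, which improve one set at a time.

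For $k$-way partitions, Sanders and Schulz [18] apply flows to pairs of blocks as a heuristic. The closest provable result we know is by Sun, Zhang and Zhou [20]. They improve $k$ disjoint sets by minimum cut computations, under an assumption relating the optimal $k$-way and $(k+1)$-way expansion of the graph. Sinop [19] recovers $k$ clusters with no loss in $k$ under a spectral gap assumption. Our hypothesis concerns only the proposal. With no proposal, Louis and Makarychev [12] obtain ratio $O_\delta(\sqrt{\log n\log k})$ with $(1-\delta)k$ sets.

One case of our problem is easy. If a strict majority of each $C_i$ lies in $A_i$, then $k$ separate minimum cuts can be uncrossed in the manner of isolating cuts [4]. That argument needs the majority, and our theorem does not.

Our rounding lemma resembles the higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan [9] and Louis et al. [13], and we borrow their use of an isotropic embedding. Li [11] recently obtained exactly $k$ sets of conductance $O(\sqrt{\lambda_k\log k})$, using minimum-cut improvement, adaptive projections and a dimension count. Ingredients of these three kinds also appear below. For eigenvalues the factor $\sqrt{\log k}$ is necessary. We avoid a loss in $k$ by starting from an $\ell_1$ hypothesis and using Lewis's change of density [10], computed as in Cohen and Peng [3]. Alternately trimming and splitting clusters is an idea used by Oveis Gharan and Trevisan [16]. Charging a recursive cut to its lighter side is standard [7].

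### 1.2 Preliminaries

The graph $G=(V,E)$ is undirected and has $n$ vertices. Edge weights $w$ and vertex weights $\pi$ are positive rationals. We write $w(S,T)$ for the edge weight between disjoint sets, $\partial(S)=w(S,\bar S)$, and

$$\phi(S)=\frac{\partial(S)}{\pi(S)},\qquad Q(S)=\frac{\partial(S)}{\min(\pi(S),\pi(\bar S))}.$$

Thus $\phi(S)\le Q(S)$, with equality when $\pi(S)\le\pi(V)/2$. The normalized cut of a partition is the sum of $\phi$ over its parts.

For $x,y:V\to\mathbb R$, let

$$\langle x,y\rangle=\sum_v\pi(v)x(v)y(v),\qquad \|x\|=\sum_v\pi(v)|x(v)|,\qquad \mathrm{TV}(x)=\sum_{uv\in E}w(u,v)|x(u)-x(v)|.$$

The sets $\{x>t\}$ are the *level sets* of $x$. They satisfy

$$\mathrm{TV}(x)=\int\partial(\{x>t\})\,dt,\qquad\text{and}\qquad \langle b,x\rangle=\int\langle b,1_{\{x>t\}}\rangle\,dt\ \text{ if }\langle b,1_V\rangle=0. \tag{2}$$

For vectors in $\mathbb R^d$, we write $|z|$ for the Euclidean norm and $z\cdot z'$ for the inner product.

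## 2 The multiway improvement algorithm

Fix a proposed partition $A_1,\dots,A_k$ of $V$ into $k\ge2$ nonempty parts.

**Definition 2.1.** A *scoring for $A_i$* is a function $b:V\to[-1,1]$ that is constant on every part, equals $1$ on $A_i$, and satisfies $\langle b,1_V\rangle=0$. A nonempty family $\mathcal C$ of nonempty vertex sets is *$\epsilon$-correlated with $A_i$* if, for every scoring $b$ for $A_i$, some $C\in\mathcal C$ has

$$|\langle b,1_C\rangle|\ge\epsilon\,\pi(C).$$

The sets in $\mathcal C$ may overlap and need not cover $V$.

**Theorem 2.1.** *For each $i$, let $\mathcal C_i$ be $\epsilon_i$-correlated with $A_i$, where $\epsilon_i>0$, and let $q_i=\max_{C\in\mathcal C_i}\phi(C)$. Let $K=4000$. Given only the graph and the proposed partition,* `MultiImprove` *computes the following in deterministic polynomial time.*

1. *Disjoint nonempty sets $S_1,\dots,S_k$ with*
$$\max_j Q(S_j)\le K\max_i\frac{q_i}{\epsilon_i}.$$
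*When $k=2$, this holds with $1$ in place of $K$.*

2. *A partition of $V$ into nonempty sets $R_1,\dots,R_k$ with*
$$\sum_j\phi(R_j)\le 64K\sum_i\frac{q_i}{\epsilon_i}.$$

The theorem of [1] is contained in the case $k=2$. Take $A_1=A$, $A_2=\bar A$ and $f=\pi(A)/\pi(\bar A)\le1$. The only scoring for $A_1$ is $b=1_A-f1_{\bar A}$, and the only possible scoring for $A_2$ is $-b$. Condition (1) rearranges to $\langle b,1_C\rangle\ge\epsilon\pi(C)$. So $\{C\}$ is $\epsilon$-correlated with both parts, and $Q(S_1)\le\phi(C)/\epsilon\le Q(C)/\epsilon$.

For larger $k$, the hypothesis can be read from the confusion matrix.

**Proposition 2.1.** *Let $C_1,\dots,C_k$ be nonempty sets with confusion matrix $M$, and let $a_l=\pi(A_l)/\pi(V)$.*

1. *The family $\{C_i\}$ is $\epsilon$-correlated with $A_i$ if, for some real $\gamma$,*
$$(M_{ii}-\gamma a_i)-\sum_{l\ne i}|M_{li}-\gamma a_l|\ge\epsilon.$$
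2. *The family $\{C_1,\dots,C_k\}$ is $\epsilon$-correlated with every part if $\|Mc\|_1\ge\epsilon\|c\|_1$ for all $c\in\mathbb R^k$.*

*Proof.* Regard a scoring for $A_i$ as a vector $b\in[-1,1]^k$ with $b_i=1$ and $\sum_l a_lb_l=0$. Then $\langle b,1_{C_j}\rangle/\pi(C_j)=(M^Tb)_j$. In the first case,
$$(M^Tb)_i=\sum_lb_l(M_{li}-\gamma a_l)\ge\epsilon.$$
In the second case, $M^{-1}$ has norm at most $1/\epsilon$ on $\ell_1$. Its transpose has the same norm on $\ell_\infty$, so $\|M^Tb\|_\infty\ge\epsilon$. ∎

With $\gamma=0$, the first condition says $M_{ii}\ge(1+\epsilon)/2$. With $\gamma=1-\epsilon$, it covers the evenly spread errors described in the introduction.

### 2.1 Overview of the proof of the main theorem

The analysis in [1] measures a cut by a score relative to the proposal. We define such a score for each part, and allow functions in place of sets.

**Definition 2.2.** For $x:V\to\mathbb R$, let

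$$D_i(x)=\langle x,1_{A_i}\rangle-\sum_{l\ne i}|\langle x,1_{A_l}\rangle|.$$

The *relative score* of $A_i$ is $\alpha_i=\min\{\mathrm{TV}(x):D_i(x)\ge1\}$. Let $x_i$ be a minimizer.

This is a feasible linear program of polynomial size. Its solutions have two useful properties.

**Lemma 2.1.** *Under the hypothesis of Theorem 2.1, we have $\alpha_i\le q_i/\epsilon_i$ for all $i$. Moreover,*

$$\Big\|\sum_ic_ix_i\Big\|\ge\sum_i|c_i|\qquad\text{for all real coefficients }c_i. \tag{3}$$

The next lemma is the core of the paper. It makes no reference to the proposal.

**Lemma 2.2.** *Let $x_1,\dots,x_k$, with $k\ge1$, be any rational-valued functions that satisfy (3) and have $\mathrm{TV}(x_i)\le\Lambda$. The procedure* `Round` *finds, in deterministic polynomial time, $k$ disjoint nonempty sets with $\phi\le K\Lambda$.*

For the normalized cut we combine solutions of different sizes.

**Lemma 2.3.** *Let $0\le\beta_1\le\dots\le\beta_k$. Suppose that for each $r\le k$ we are given $r$ disjoint nonempty sets with $\phi\le\beta_r$. Then we can find in polynomial time a partition into $k$ nonempty parts with normalized cut at most $64\sum_r\beta_r$.*

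*Proof of Theorem 2.1.* Number the parts so that $\alpha_1\le\dots\le\alpha_k$. By Lemma 2.1, it suffices to prove the bounds with $\alpha_i$ in place of $q_i/\epsilon_i$.

Condition (3) passes to subfamilies. So for each $r$, Lemma 2.2 applied to $x_1,\dots,x_r$ gives $r$ disjoint sets with $\phi\le K\alpha_r$. Lemma 2.3 then proves assertion 2.

For assertion 1, take the family with $r=k$. If every member has at most half the total weight, then $Q=\phi$ for each. Otherwise let $U$ be the union of all members except the heavy one, and replace the heavy one by $\bar U$. Since $\partial$ is subadditive, $Q(\bar U)=\phi(U)\le K\alpha_k$.

Finally let $k=2$. Let $A_i$ be a part of at most half the weight, and let $b$ be its scoring. Then $\langle b,x_i\rangle\ge D_i(x_i)\ge1$. Every set $L$ satisfies
$$\langle b,1_L\rangle=-\langle b,1_{\bar L}\rangle\le\min(\pi(L),\pi(\bar L)).$$
By (2), some level set $L$ of $x_i$ has $Q(L)\le\alpha_i$. We output $L$ and $\bar L$. ∎

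### 2.2 The `MultiImprove` algorithm

The preceding proof describes the following algorithm.

> **MultiImprove**$(A_1,\dots,A_k)$
>
> 1. Compute every $\alpha_i$ and $x_i$, and sort by increasing $\alpha_i$.
> 2. For $r=1,\dots,k$, let $\mathcal F_r=$ `Round`$(x_1,\dots,x_r)$, with $\Lambda=\alpha_r$.
> 3. Output $\mathcal F_k$ as $S_1,\dots,S_k$, enlarging a heavy member as above. If $k=2$, output instead the two sides of the best level cut of $x_1$ or $x_2$.
> 4. Combine $\mathcal F_1,\dots,\mathcal F_k$ by Lemma 2.3, and output the partition $R_1,\dots,R_k$.

To state `Round` we need some terminology. A nonempty set $T$ is *tight* if $\phi(U)\ge\phi(T)$ for all nonempty $U\subseteq T$. To *tighten* a set is to replace it by a nonempty subset that minimizes $\phi$. The result is tight, and it can be found in polynomial time by parametric flow [6, 8].

**Lemma 2.4.** *If $T$ is tight and $S\subseteq V$, then*

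$$\partial(S\cap T)\le\phi(T)\pi(S\cap T)+2w(S\cap T,T\setminus S), \tag{4}$$

$$\partial(S\setminus T)\le\partial(S)+\phi(T)\pi(S\cap T). \tag{5}$$

*Proof.* Put $U=S\cap T$. We have $\partial(U)+\partial(T\setminus S)=\partial(T)+2w(U,T\setminus S)$, and tightness gives $\partial(T\setminus S)\ge\phi(T)\pi(T\setminus S)$. This proves (4). For (5), substitute (4) into the identity
$$\partial(S\setminus T)=\partial(S)+\partial(U)-2w(U,\bar S),$$
and use $w(U,\bar S)\ge w(U,T\setminus S)$. ∎

Let $x_1,\dots,x_k$ be as in Lemma 2.2. By (3) they are linearly independent. If $\Lambda=0$, they are constant on connected components, so there are at least $k$ components and `Round` returns $k$ of them. Otherwise we rescale the edge weights so that $\Lambda=1$.

From now on, a *level set* means a level set of one of the $x_i$. There are at most $k(n+1)$ of them. A set $T$ is *splittable* if some level set $L$ divides it into two nonempty pieces with

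$$w(T\cap L,T\setminus L)\le100\min(\pi(T\cap L),\pi(T\setminus L)).$$

When no set can be split, the following lemma supplies a constant fraction of the missing sets. Its bound on the new sets is smaller than its bound on the old ones, which keeps losses from accumulating. We prove it in Section 2.3.

**Lemma 2.5.** *Assume (3) and $\mathrm{TV}(x_i)\le1$ for all $i$. Let $T_1,\dots,T_m$, with $0\le m<k$, be disjoint tight sets that are not splittable and have $\phi\le4000$. In polynomial time we can find at least $(k-m)/128$ disjoint nonempty sets that avoid every $T_j$ and have $\phi\le2400$.*

> **Round**$(x_1,\dots,x_k)$
>
> **Initialization.** Let $\mathcal T$ be empty. Each set placed in $\mathcal T$ carries an *age* in $\{0,\dots,8\}$, and is *active* if its age is below 8.
>
> **Main loop.** While $|\mathcal T|<k$:
>
> 1. If some active set is splittable, replace it by its two pieces. Tighten both, and give each an age one greater than that of the original set.
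> 2. Otherwise discard all sets of age 8, and apply Lemma 2.5 to the active sets. Tighten the new sets and add them with age 0.
>
> **Output.** Any $k$ members of $\mathcal T$.

*Proof of Lemma 2.2.* The members of $\mathcal T$ are always disjoint and tight. By (4), applied to $L$ and to $\bar L$, a split raises $\phi$ by at most $200$. Hence a set of age $j$ has $\phi\le2400+200j\le4000$. This justifies each use of Lemma 2.5 and gives the bound on the output.

To bound the number of iterations, consider
$$\Phi=\sum_{T\in\mathcal T}2^{-\mathrm{age}(T)}.$$
Step 1 leaves $\Phi$ unchanged and increases $|\mathcal T|$. Suppose step 2 is run with $m$ active sets, and put $d=k-m\ge1$. Since $|\mathcal T|<k$, fewer than $d$ sets are discarded, and each contributed $1/256$ to $\Phi$. At least $d/128$ sets are added, and each contributes $1$. So $\Phi$ grows by at least $1/256$.

Every iteration begins with $\Phi<k$. Thus step 2 runs $O(k)$ times, with at most $k$ splits after each run. ∎

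*Proof of Lemma 2.3.* Round each positive $\beta_r$ up to an integer power of two. We process the distinct values $\beta$ in increasing order. After processing $\beta$, we will hold $|\{r:\beta_r\le\beta\}|$ disjoint tight sets with $\phi\le8\beta$. For the first value, we tighten the given family of that size.

Consider a later value $\beta$. The current family $\mathcal T$ has $\phi\le4\beta$. Let $\mathcal B$ be the given family of the next required size, so its members have $\phi\le\beta$. Put $s=|\mathcal B|-|\mathcal T|$.

Call a pair $(B,T)\in\mathcal B\times\mathcal T$ *cheap* if $B\cap T\neq\emptyset$ and
$$w(B\cap T,T\setminus B)\le2\beta\,\pi(B\cap T).$$
By (4), a cheap pair has $\phi(B\cap T)\le8\beta$. For each $T$ that belongs to a cheap pair, reserve one $B_T$ such that $(B_T,T)$ is cheap. At least $s$ members of $\mathcal B$ are unreserved. Choose $s$ of them, and create one new set from each chosen $B$ as follows.

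- If some pair $(B,T)$ is cheap, pick one such $T$, create $B\cap T$, and mark $T$.
- Otherwise $\sum_T\pi(B\cap T)\le\partial(B)/(2\beta)\le\pi(B)/2$. Create $B'=B\setminus\bigcup\mathcal T$. Repeated use of (5) gives $\partial(B')\le3\beta\pi(B)$, so $\phi(B')\le6\beta$.

Now replace each marked $T$ by $T\cap B_T$, and tighten all sets. The created sets lie in distinct unreserved members of $\mathcal B$. Each is either outside $\bigcup\mathcal T$, or inside a marked $T$ and disjoint from $B_T$. So the resulting family is disjoint and has the required size.

At most $2s$ sets were created or changed, so the sum of the scores $\phi$ grew by at most $16\beta s$. At the end we hold $k$ disjoint sets $T_1,\dots,T_k$ with $\sum_j\phi(T_j)\le32\sum_r\beta_r$, in terms of the original $\beta_r$.

Let $T_1$ be the heaviest, and add to it all uncovered vertices. The enlarged set has
$$\phi\le\sum_{j\ge2}\frac{\partial(T_j)}{\pi(T_1)}\le\sum_{j\ge2}\phi(T_j),$$
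so the total at most doubles. ∎

*Proof of Lemma 2.1.* For $x=\sum_ic_ix_i$, the triangle inequality gives

$$\|x\|\ge\sum_l|\langle x,1_{A_l}\rangle|\ge\sum_l\Big(|c_l|\langle x_l,1_{A_l}\rangle-\sum_{i\ne l}|c_i||\langle x_i,1_{A_l}\rangle|\Big)=\sum_i|c_i|D_i(x_i).$$

This proves (3).

To bound $\alpha_i$, we may assume it is positive. Let $\mathcal B_i$ be the set of functions $V\to[-1,1]$ that are constant on each part and equal to $1$ on $A_i$. Then $D_i(x)=\min_{b\in\mathcal B_i}\langle b,x\rangle$. By homogeneity, $\mathrm{TV}(x)\ge\alpha_iD_i(x)$ for every $x$. Therefore

$$\min_{x\in[-1,1]^V}\ \max_{b\in\mathcal B_i}\ \big(\mathrm{TV}(x)-\alpha_i\langle b,x\rangle\big)\ge0.$$

The expression is convex in $x$ and affine in $b$. By the minimax theorem, a single $b\in\mathcal B_i$ makes it nonnegative for all $x\in[-1,1]^V$. Taking $x=\pm1_S$ gives
$$\alpha_i|\langle b,1_S\rangle|\le\partial(S)\qquad\text{for all }S\subseteq V.$$
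The case $S=V$ shows that $b$ is a scoring for $A_i$. Hence some $C\in\mathcal C_i$ satisfies $\alpha_i\epsilon_i\pi(C)\le\partial(C)$, and $\alpha_i\le q_i/\epsilon_i$. ∎

### 2.3 Finding many new sets

It remains to prove Lemma 2.5. We use an approximate form of Lewis's change of density [10]. The argument is that of Cohen and Peng [3], included for completeness.

**Lemma 2.6.** *Let rational vectors $y(v)$, $v\in V$, span $\mathbb R^d$. In polynomial time we can find an invertible rational matrix $N$ such that the vectors $Z(v)=Ny(v)$ satisfy*

$$\tfrac12I\ \preceq\ \sum_{v:Z(v)\ne0}\pi(v)\frac{Z(v)Z(v)^T}{|Z(v)|}\ \preceq\ I. \tag{6}$$

*Proof.* Ignore vertices with $y(v)=0$. For a positive function $p$, define
$$\Sigma_p=\sum_v\pi(v)\frac{y(v)y(v)^T}{p(v)},\qquad (Fp)(v)=\big(y(v)^T\Sigma_p^{-1}y(v)\big)^{1/2}.$$
The map $F$ is monotone, and $F(ap)=\sqrt a\,Fp$ for $a>0$. So $F$ contracts the distance $\max_v|\ln(p(v)/p'(v))|$ by a factor of two.

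Iterate $F$ from $p=1$, rounding each iterate to short rationals within distance $0.01$. If $e$ is the distance from $p$ to $Fp$, its next value is at most $e/2+0.01$. After polynomially many steps, $e\le0.03$.

Choose a rational $N$ for which $N\Sigma_pN^T$ has eigenvalues in $[\exp(-0.01),\exp(0.01)]$. Then $|Ny(v)|$ is within a factor $\exp(0.04)$ of $p(v)$. So the matrix in (6) has eigenvalues in $[\exp(-0.05),\exp(0.05)]$. Multiplying $N$ by $3/4$ finishes the proof. ∎

*Proof of Lemma 2.5.* Put $d=k-m$ and $W=V\setminus\bigcup_jT_j$. Means and medians are weighted by $\pi$.

**Step 1: an embedding with mean zero on the old sets.** The vectors $c\in\mathbb R^k$ for which $\sum_ic_ix_i$ has mean zero on every $T_j$ form a space of dimension at least $d$. Take $d$ independent rational vectors from this space as the columns of a matrix, and call its rows $\theta_1,\dots,\theta_k\in\mathbb R^d$. Define

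$$Z(v)=\sum_ix_i(v)\theta_i.$$

Then $Z$ has mean zero on each $T_j$. By (3),

$$\sum_i|g\cdot\theta_i|\le\sum_v\pi(v)|g\cdot Z(v)|\qquad\text{for all }g\in\mathbb R^d. \tag{7}$$

The $\theta_i$ span $\mathbb R^d$, so the $Z(v)$ do too. Multiply every $\theta_i$ by the matrix from Lemma 2.6. This preserves the properties above, and now (6) holds as well.

Let $\rho(v)=|Z(v)|$, let $\omega(S)=\sum_{v\in S}\pi(v)\rho(v)$, and let $\Delta=\omega(V)$. Taking the trace of (6), and averaging (7) over a standard Gaussian vector $g$, we obtain

$$\Delta\ge d/2,\qquad \mathrm{TV}(\rho)\le\sum_i|\theta_i|\,\mathrm{TV}(x_i)\le\sum_i|\theta_i|\le\Delta. \tag{8}$$

**Step 2: the old sets carry little of $\omega$.** Let $T$ be one of the $T_j$, and let $\mathrm{TV}_T$ count only the edges inside $T$. Write $L_t=\{x_i>t\}$. Since $T$ is not splittable,

$$\sum_{v\in T}\pi(v)|x_i(v)-\mathrm{median}_T(x_i)|=\int\min(\pi(T\cap L_t),\pi(T\setminus L_t))\,dt\le\frac{\mathrm{TV}_T(x_i)}{100}.$$

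Replacing the median by the mean at most doubles the left side. On $T$ we have $Z=\sum_i(x_i-\mathrm{mean}_T(x_i))\theta_i$. Summing over $i$ and over the disjoint sets $T_j$ gives

$$\omega(V\setminus W)\le\frac1{50}\sum_i|\theta_i|\,\mathrm{TV}(x_i)\le\frac{\Delta}{50}. \tag{9}$$

**Step 3: cutting $W$ into layers.** For $t>0$, let $W_t=W\cap\{\rho>t\}$. Remove the sets $T_j$ from $\{\rho>t\}$ one at a time, applying (5) each time. With (8) and (9), this gives

$$\int_0^\infty\partial(W_t)\,dt\le\mathrm{TV}(\rho)+4000\,\omega(V\setminus W)\le81\Delta.$$

For each integer $h$, choose $t_h\in[2^h,2^{h+1})$ to minimize $\partial(W_{t_h})$. Then $\sum_h2^h\partial(W_{t_h})\le81\Delta$. The layers $Y_h=W_{t_h}\setminus W_{t_{h+1}}$ partition $W\cap\{\rho>0\}$, and

$$\sum_h2^h\partial(Y_h)\le\tfrac32\cdot81\Delta\le122\Delta.$$

On $Y_h$ we have $2^h<\rho<2^{h+2}$. For nonempty $U\subseteq Y_h$, define the *scale* $r(U)=2^h$ and the *mass* $\mu(U)=r(U)\pi(U)$. Thus

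$$\mu(U)\le\omega(U)\le4\mu(U).$$

**Step 4: cutting the layers into cells.** Start with the nonempty layers as cells. A cell is *large* if its mass exceeds $4$, and *small* otherwise. Put $\psi(s)=\min(s,\sqrt s)$.

Suppose a level set divides a large cell $P$ into two nonempty pieces, and the lighter piece $U$ satisfies

$$r(P)\,w(U,P\setminus U)\le5\psi(\mu(U)). \tag{10}$$

Then replace $P$ by the two pieces. Repeat until no such division exists.

Each division increases $\sum_Pr(P)\partial(P)$ by at most $10\psi(\mu(U))$. Charge this amount to the vertices of $U$ in proportion to their mass. A vertex of $U$ pays $10\min(1,\mu(U)^{-1/2})$ per unit of mass.

Fix a vertex, and consider the successive lighter pieces that contain it. Their masses fall by a factor of at least two each time. All but the last contain a large cell, and so have mass above $4$. The vertex therefore pays at most
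$$10\Big(1+\sum_{j\ge0}(4\cdot2^j)^{-1/2}\Big)<30$$
per unit of mass. The total mass is at most $\Delta$, so the final cells satisfy

$$\sum_Pr(P)\partial(P)\le152\Delta. \tag{11}$$

**Step 5: the large cells carry less than half of $\omega$.** Let $H$ be the union of the final large cells. There are at most $\Delta/4$ of these cells. On $H$, write $\hat Z=Z/\rho$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ whose kernel is spanned by the vectors $\sum_{v\in P}\pi(v)\hat Z(v)$, one for each large cell $P$. By (6),

$$\sum_{v\in H}\pi(v)\,\hat Z(v)\cdot(I-\Pi)Z(v)\le\mathrm{tr}(I-\Pi)\le\Delta/4.$$

Define $b_i(v)=\hat Z(v)\cdot\Pi\theta_i$ on $H$, and $b_i=0$ elsewhere. Since $\rho=\hat Z\cdot Z$ and $\Pi Z=\sum_ix_i\Pi\theta_i$, we get

$$\omega(H)\le\frac\Delta4+\sum_i\langle b_i,x_i\rangle. \tag{12}$$

The function $b_i$ has three properties. By the choice of $\Pi$, it has mean zero on each large cell. It is bounded in absolute value by $|\theta_i|$. And by (6), $\sum_v\pi(v)\rho(v)b_i(v)^2\le|\theta_i|^2$.

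Let $U$ be a nonempty subset of a large cell $P$. Since $\rho\ge r(P)$ on $U$, the last two properties and Cauchy–Schwarz give

$$|\langle b_i,1_U\rangle|\le|\theta_i|\min\Big(\pi(U),\sqrt{\pi(U)/r(P)}\Big)=|\theta_i|\frac{\psi(\mu(U))}{r(P)}.$$

Now let $L$ be a level set. If $L$ does not divide $P$, then $\langle b_i,1_{L\cap P}\rangle=0$. If it does, then $\langle b_i,1_{L\cap P}\rangle=\pm\langle b_i,1_U\rangle$ for the lighter piece $U$, and (10) fails for this piece. In both cases,

$$|\langle b_i,1_{L\cap P}\rangle|\le\frac{|\theta_i|}{5}\,w(P\cap L,P\setminus L).$$

Summing over the large cells gives $\langle b_i,1_L\rangle\le|\theta_i|\partial(L)/5$. As $\langle b_i,1_V\rangle=0$, equation (2) yields $\langle b_i,x_i\rangle\le|\theta_i|/5$. From (8) and (12) we conclude that

$$\omega(H)\le\frac\Delta4+\frac\Delta5=0.45\Delta.$$

**Step 6: counting.** By Step 5 and (9), the small cells have total $\omega$-weight at least $0.53\Delta$. A cell with $\phi(P)>2400$ has $\omega(P)\le4r(P)\partial(P)/2400$. By (11), such cells have total $\omega$-weight less than $0.26\Delta$.

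So the small cells with $\phi\le2400$ have total $\omega$-weight at least $\Delta/4$. Each has $\omega(P)\le16$, so there are at least $\Delta/64\ge d/128$ of them. We return these cells.

**Running time.** All vectors in Step 1 are rational and of polynomial size. At most $n$ layers are nonempty. To find them it suffices to compare the rational numbers $\rho(v)^2$ with each other and with powers of four. Step 4 makes fewer than $n$ divisions, and (10) can be tested exactly by squaring. Step 5 is used only in the analysis. ∎

## 3 Limits of the guarantee

The sets in assertion 1 of Theorem 2.1 cannot be required to cover $V$. Take a star with $k$ leaves and unit weights, and put one leaf in each proposed part. Each leaf has $\phi=1$ and is $1$-correlated with its part. Yet in every $k$-way partition, the part containing the center has $\phi\ge(k-1)/2$.

The next proposition concerns the factor $1/\epsilon$ and the form of the hypothesis.

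**Proposition 3.1.** *Suppose a polynomial-time algorithm takes a proposed $k$-way partition and returns $k$ disjoint nonempty sets $S_j$ with either of the following guarantees. Then minimum quotient cut with unit vertex weights has a polynomial-time constant-factor approximation.*

1. *For some fixed $k\ge2$ and rational $\epsilon,\delta\in(0,1)$: whenever $\{C_i\}$ is $\epsilon$-correlated with $A_i$ for all $i$,*
$$\max_jQ(S_j)\le\frac{1-\delta}{\epsilon}\max_i\phi(C_i).$$
2. *For some fixed $k\ge3$: whenever $C_1,\dots,C_k$ is a partition and every pair $(A_i,C_i)$ satisfies (1) with $\epsilon=1/3$,*
$$\max_jQ(S_j)=O\big(\max_i\phi(C_i)\big).$$

*Proof.* Let $G_0$ be an instance with $n$ unit-weight vertices. We may assume it is connected. Let $C^*$ be an optimal set, of size $c\le n/2$ and score $q>0$.

Replace each vertex by two twins of weight $1/2$. Join the twins by an edge so heavy that no set meeting the guarantee separates them, and continue to regard each pair as one vertex of $G_0$. Put the first twins in $A_1$ and the second twins in $A_2$.

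If $k\ge3$, add $k-2$ isolated vertices of total weight $n$. Each serves as both $A_l$ and $C_l$ for one index $l\ge3$. At least two of the $k$ output sets avoid the isolated vertices. Let $S$ be the lighter of two such sets.

*Guarantee 2.* Take $C_1=C^*$ and $C_2=V(G_0)\setminus C^*$, so that $\max_i\phi(C_i)=q$. For $i=1,2$, the part $A_i$ holds half of $C_i$ and a quarter of the total weight. Thus (1) holds with $\epsilon=1/3$, and it holds trivially for $i\ge3$. The set $S$ has at most $n/2$ vertices of $G_0$, and its score in $G_0$ is $\phi(S)=O(q)$.

*Guarantee 1.* By trying polynomially many values, we may assume that we know $c$ and a number $\lambda$ with $q/(\delta\epsilon)\le\lambda\le2q/(\delta\epsilon)$. Add vertices $s_1\in A_1$ and $s_2\in A_2$, each of weight $\sigma=\epsilon c/(1-\epsilon)$. Join each of them to every vertex of $G_0$ by an edge of weight $\lambda\sigma/n$.

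For $i=1,2$, take $C_i=C^*\cup\{s_i\}$. A scoring for $A_i$ with values $b_1,b_2$ on $A_1,A_2$ has mean
$$\epsilon+(1-\epsilon)\frac{b_1+b_2}{2}\ge\epsilon$$
on $C_i$. So the hypothesis holds. Also,
$$\phi(C_i)=\frac{qc+\lambda\sigma}{c+\sigma}=(1-\epsilon)q+\epsilon\lambda.$$
The guarantee therefore gives $\phi(S)\le(1-\delta)(q/\epsilon+\lambda)<\lambda$.

The complement of $S$ among the non-isolated vertices is at least as heavy as $S$, so it too has $\phi<\lambda$. Passing to it if necessary, assume that $S_0=S\cap V(G_0)$ has $m\le n/2$ vertices. Let $j=|S\cap\{s_1,s_2\}|$, and let $\partial_0$ denote boundary in $G_0$. Then

$$\partial_0(S_0)+j\lambda\sigma\Big(1-\frac mn\Big)\le\partial(S)<\lambda(m+j\sigma).$$

Hence $\partial_0(S_0)<\lambda m(1+2\sigma/n)\le\lambda m/(1-\epsilon)$. The strict inequality forces $m>0$. So $S_0$ is a cut of $G_0$ with score at most $2q/(\delta\epsilon(1-\epsilon))$. ∎
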